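# Frozen Overparameterized Representations Are Optimal for Meta-learning, up to a Bounded Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of meta-learning mostly studies one pipeline: learn a representation from earlier tasks, freeze it, and fit a linear head on the new task. Fine-tuning, in-context learning and hierarchical Bayesian inference can do more, since they let the new task change the representation. For Gaussian linear-regression tasks with an unknown covariance we ask: (1) How much can any such method gain? and (2) How wide must a frozen representation be to compete? We show that the gain is worth only a bounded number of training tasks, whatever the dimension and the structure of the covariance. Given **three** more task vectors, a frozen representation with a ridge head does at least as well as any given meta-learner, simultaneously for all covariances. Two do not suffice. When earlier tasks have $n_1$ noisy samples each and the new task has $n_2$, the price of matching any meta-learner to a fixed accuracy is $\tilde\Theta((1+n_2/n_1)^2)$ tasks. For accuracy $\epsilon$, width $n_2\,\mathrm{poly}(1/\epsilon)$ suffices, and width of order $n_2/\epsilon$ is necessary even if the true covariance has bounded rank. None of these results requires enough data to estimate the covariance.

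## 1 Introduction

A meta-learner uses earlier tasks to solve a new task from few samples [1]. The usual design has two phases. The first produces a feature map, and the second trains a linear head on the frozen features. Methods such as MAML [2] also adapt the features to the new task. Yet Raghu et al. [3] found that freezing MAML's features barely changes its accuracy, and asked whether its success comes from rapid learning or from feature reuse.

Sun, Narang, Gulluk, Oymak and Fazel [4] studied the two-phase design for linear regression. When the task covariance is known, they showed that the best representation is typically wider than the number of few-shot samples and weights its eigen-directions unequally. They then bounded the loss from using an estimated covariance.

Their analysis finds the best representation within the pipeline, and leaves open whether the pipeline itself is optimal. For Gaussian tasks with a known covariance, the Bayes rule is a ridge regression. The sample-efficient regime that motivates [4] is different, because there the covariance remains uncertain. The new task then carries information about the covariance, and the Bayes rule is nonlinear in its labels. The advantage can be large. If the covariance has an unknown sparse support and there are no earlier tasks, thresholding succeeds where every ridge head fails. We determine how many tasks this advantage can be worth.

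### 1.1 Our contributions

We use the Gaussian version of the model in [4]. There are $T$ earlier tasks with $n_1$ samples each, and a new task with $n_2$ samples, all in dimension $d$. We compare frozen linear representations of width $R$ with all measurable learning procedures.

> **Q1:** How many additional tasks does a frozen representation need in order to match an arbitrary meta-learner?
>
> **Q2:** How large must $R$ be?

**Three tasks replace any nonlinear head.** Take any few-shot rule and average its Jacobian over the unit-norm combinations of three other tasks. Theorem 1 shows that the resulting *linear* rule has exactly the risk of the odd part of the original rule, for every task covariance. It follows that, with three more task vectors, ridge regression on a frozen representation dominates any meta-learner. There is no error term, and the feature distribution is arbitrary.

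**Representation learning makes the next task look Gaussian.** Under any prior on the covariance, the next task is distributed as a mixture of Gaussians. Theorem 2 bounds the distance of this mixture from a single Gaussian, summed over the entire course of learning. The bound depends neither on the prior nor on $d$.

**End to end guarantee.** Theorem 3 is the main result. The additional tasks are now ordinary ones, each with $n_1$ noisy samples on its own inputs. Fix the noise level and an accuracy $\epsilon$, and let $n_2\ge\mathrm{poly}(1/\epsilon)$. Every meta-learner with $T$ tasks is matched within $\epsilon$, for all covariances at once, by a frozen representation of width $n_2\,\mathrm{poly}(1/\epsilon)$ learned from
$$T+\mathrm{poly}(1/\epsilon)\cdot\tilde O\big((1+n_2/n_1)^2\big)$$
tasks. If $n_1\gtrsim n_2$, the overhead is a constant. So the pipeline attains the minimax learning curve of every class of covariances, up to $\epsilon$ and a bounded shift in $T$.

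**Lower bounds.** Theorem 4 shows that the number three and the factor $(n_2/n_1)^2$ cannot be improved. It also shows that overparameterization is necessary: $R\gtrsim n_2/\epsilon$, even when the rank of the true covariance does not grow with $n_2$.

### 1.2 Related work

**Optimal representations.** Wu and Xu [5], Sun et al. [4], Li, Sen and Adlam [6], and Jin, Balasubramanian and Paul [7] optimize the weighting of a ridge or ridgeless head. Njaradi et al. [8] optimize the width of a pretrained linear probe. Each works within a family of linear heads. Konobeev, Kuzborskij and Szepesvári [9] prove lower bounds against all algorithms for Gaussian tasks, in a setting where the unknown is the task mean and the optimal rule uses the true covariance.

**Theory for representation learning.** Rates for learning a shared subspace appear in [10, 11, 12]. The end to end guarantees of [4, 7, 10, 11] compare with an oracle that knows the representation, and become informative once there are enough data to estimate it. We compare with the best procedure that has the same data. This comparison remains informative when that procedure is far from the oracle. Counting additional observations follows Hodges and Lehmann's notion of deficiency [13].

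**Fine-tuning versus freezing.** Chua, Lei and Lee [14] separate fine-tuning from a frozen representation trained by least squares at the true width. Our results are consistent with theirs, since we allow a wider, weighted representation and assume Gaussian tasks.

**Techniques.** Theorem 1 combines Gaussian integration by parts, Price's formula and Archimedes' theorem on the sphere. It recalls the Maurey–Pisier rotation argument [15], which loses a constant factor. We know of no earlier statement of the exact identity. The telescoping step in Theorem 2 is in the spirit of the pinning lemma [16]. Proposition 1 uses the I-MMSE relation [17] and a conditional central limit argument of the kind developed by Reeves and Pfister [18, 19]. Lemma 1 follows the signed-kernel approach to statistical reductions of Lou, Bresler and Pananjady [20].

## 2 Problem Setup

### 2.1 Data generation

The feature covariance $\Sigma_F$ is known and invertible. As in [4], we whiten the features. The task covariance $\Sigma_T$ then becomes the *canonical task covariance* $\Sigma=\Sigma_F^{1/2}\Sigma_T\Sigma_F^{1/2}$. We scale the labels so that the known noise level satisfies $0<\sigma\le1$ and
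$$\Sigma\in\mathcal K:=\{\Sigma\succeq0:\ \operatorname{tr}\Sigma\le1\}.$$

**Definition 1 (Tasks and samples).** Task vectors are independent draws from $\mathcal N(0,\Sigma)$. A sample from a task $\beta$ is $(x,\ x^\top\beta+\varepsilon)$, where $x\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent.

**Phase 1.** The data $D$ consist of $n_1$ samples from each of $T$ tasks, together with any random seed the learner uses.

**Phase 2.** A new task $\beta$ yields $n_2$ samples $(X,y)\in\mathbb R^{n_2\times d}\times\mathbb R^{n_2}$.

### 2.2 Training in Phase 2

A *meta-learner* $\mathcal A$ is any measurable map $(D,X,y)\mapsto\hat\beta$. Its excess prediction risk is
$$\mathrm{risk}(\mathcal A,\Sigma)=\mathbb E\|\hat\beta-\beta\|^2 .$$

**Definition 2 (Frozen learner).** A frozen learner of width $R$ chooses $\Lambda\in\mathbb R^{d\times R}$ from the Phase 1 data alone, with $H=\Lambda\Lambda^\top\in\mathcal K$. It then runs ridge regression on the features $\Lambda^\top x$:
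$$\hat\beta(H,\lambda)=\Lambda\,\arg\min_\alpha\{\|y-X\Lambda\alpha\|^2+\lambda\|\alpha\|^2\}=HX^\top(K+\lambda I)^{-1}y,\qquad K=XHX^\top .$$
The head is *fixed* if $\lambda=\sigma^2$. It is *tuned* if $\lambda$ is the moment estimate
$$\hat\lambda=\max\Big\{\sigma^2,\ \frac{y^\top\Omega y-\operatorname{tr}(\Omega K)}{\operatorname{tr}\Omega}\Big\},\qquad\Omega=(I+K)^{-1}.$$

The interpolator of [4] is the limit $\lambda\to0$. The tuned head treats the part of the task that the representation misses as extra label noise.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathsf I$ for mutual information. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

## 3 Linearization and Optimal Representation

We begin with the case where the additional tasks can be evaluated on the inputs of the new task. For a smooth rule $f:\mathbb R^{n_2}\to\mathbb R^d$ and $Y\in\mathbb R^{n_2\times3}$, define
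$$A_f(Y)=\mathbb E_u\,\nabla f(Yu)\in\mathbb R^{d\times n_2},\qquad u\text{ uniform on the unit sphere of }\mathbb R^3. \tag{3.1}$$
Let $f_{\rm odd}(y)=(f(y)-f(-y))/2$.

**Theorem 1 (Three tasks).** *In this theorem the features may have any known distribution.*

1. *The map $f\mapsto A_f$ extends to all measurable $f$, with the following property. Fix $X$, and let the columns of $Y$ be the noisy labels of three further tasks on the inputs $X$. For every $\Sigma$ under which $f$ has finite risk,*
$$\mathbb E\|\beta-A_f(Y)\,y\|^2=\mathbb E\|\beta-f_{\rm odd}(y)\|^2\le\mathbb E\|\beta-f(y)\|^2 .$$
2. *For every meta-learner $\mathcal A$ there is a frozen learner $\mathcal A'$ with fixed head, using $D$ and three further task vectors, such that*
$$\mathrm{risk}(\mathcal A',\Sigma)\le\mathrm{risk}(\mathcal A,\Sigma)\quad\text{for all }\Sigma\in\mathcal K .$$

The proof is in Appendix A. The number three appears because the inner product of two random unit vectors in $\mathbb R^3$ is uniform on $[-1,1]$.

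**Remark 1 (Nonlinear features).** Suppose that tasks are $z\mapsto\langle w,\phi(z)\rangle$, where $w$ is a centered Gaussian and $\phi$ is an unknown feature map, such as a deep network. On a finite pool of inputs, the vector of function values is Gaussian. Theorem 1 therefore applies with one-hot features. It holds for every class of maps $\phi$ and every pool size.

## 4 Representation Learning

We return to Definition 1, where every task has its own inputs and $n_1$ may be much smaller than $d$. The first step converts a regression task into a noisy copy of its task vector. The obstacle is that the variance of the labels depends on the unknown $\|\beta\|$.

**Lemma 1 (Gaussian copy of a task).** *Let $n_1\ge2$, $\ell\ge1$ and $0<s\le n_1/(1280\ell^2)$. There is a randomized map, not depending on $\Sigma$, from the $n_1$ samples of a task $\beta$ to a vector $v$ with the following property. For every $\Sigma\in\mathcal K$, the law of $(\beta,v)$ is within $4e^{-\ell}$ in total variation of the law of $(\beta,\sqrt s\beta+g)$, where $g\sim\mathcal N(0,I_d)$ is independent.*

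Now let $\Sigma$ have an arbitrary prior on $\mathcal K$. Let $\mathcal F$ be any observations that are independent of the new task given $\Sigma$. Put $\bar\Sigma_{\mathcal F}=\mathbb E[\Sigma\mid\mathcal F]$ and $v_s=\sqrt s\beta+g$, and define
$$\mathsf I_s(\mathcal F)=\mathsf I(\beta;v_s\mid\mathcal F),\qquad G_s(\mathcal F)=\tfrac12\mathbb E\log\det(I+s\bar\Sigma_{\mathcal F}).$$

**Definition 3 (Non-Gaussianity).** The non-Gaussianity of the new task at signal strength $s$ is
$$N_s(\mathcal F)=G_s(\mathcal F)-\mathsf I_s(\mathcal F)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_s\mid\mathcal F)\,\big\|\,\mathcal N(0,I+s\bar\Sigma_{\mathcal F})\big).$$

Always $0\le N_s\le G_s\le s/2$. The next theorem shows that $N_s$ can be of order $s$ for only a bounded number of steps.

**Theorem 2 (Bounded total non-Gaussianity).** *Let $0<s_1\le S$. Let $\mathcal F_t$ consist of initial observations $\mathcal F_0$ and the copies $\sqrt{s_1}\beta_i+g_i$ of $t$ further tasks. For every prior and every $d$,*
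$$\sum_{t=0}^\infty\frac{N_S(\mathcal F_t)}{S}\le3\Big(\frac S{s_1}\Big)^2 .$$

Both results are proved in Appendix B.

## 5 Robustness of Ridge Regression and Overall Meta-Learning Bound

Ridge regression is the Bayes rule if the new task is exactly Gaussian given $\mathcal F$. We need a stable version of this fact. Write $\mathrm{mmse}(\mathcal F)=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal F,X,y]\|^2$.

**Proposition 1 (Robustness).**

1. *Let $0<\eta\le(\sigma^2/16)^4$, $n_2\ge1/\eta$ and $S=n_2/(\sigma^2\eta)$. Suppose $N_S(\mathcal F)\le\eta n_2$. Then there is a deterministic $s\in(0,S]$ for which the following holds. Let $(c_i,u_i)$ be the eigenpairs of $\bar\Sigma_{\mathcal F}$ and set*
$$H=\sum_{i:\,c_i\ge\eta/s}\frac{sc_i^2}{1+sc_i}\,u_iu_i^\top. \tag{5.1}$$
*Then $\operatorname{rank}H\le S/\eta$ and $\ \mathbb E\|\hat\beta(H,\hat\lambda)-\beta\|^2\le\mathrm{mmse}(\mathcal F)+C\sigma^{-5/2}\eta^{1/48}$.*
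2. *For any $n_2$ and $z>0$, let $S=2(\sqrt{n_2}+\sqrt d+z)^2/\sigma^2$. Then*
$$\mathbb E\|\hat\beta(\bar\Sigma_{\mathcal F},\sigma^2)-\beta\|^2\le\mathrm{mmse}(\mathcal F)+e^{-z^2/2}+CN_S(\mathcal F)/n_2 .$$

The representation (5.1) has the form proposed in [4]: a projection followed by eigen-weighting. For a given prior, the procedure is to apply Lemma 1 to the additional tasks, form the posterior mean of $\Sigma$, and apply (5.1). A minimax argument then removes the prior.

**Theorem 3 (Overall bound).** *Let $n_1\ge2$, $0<\epsilon\le1/2$ and $\rho=1+n_2/n_1$. In each of the two cases below, for every $d$, every $T\ge0$ and every meta-learner $\mathcal A$ using $T$ tasks, there is a frozen learner $\mathcal A'$ using $T+k$ tasks such that*
$$\mathrm{risk}(\mathcal A',\Sigma)\le\mathrm{risk}(\mathcal A,\Sigma)+\epsilon\quad\text{for all }\Sigma\in\mathcal K .$$

1. *(Dimension-free bound.) Let $L=(2/(\epsilon\sigma))^C$, and suppose $n_2\ge L$ and $k\ge L\rho^2\log^4(2\rho)$. Then $\mathcal A'$ has a tuned head and width at most $Ln_2$.*
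2. *(Proportional regime.) Let $\kappa=(1+d/n_2)\,\sigma^{-2}\log(2/\epsilon)$, and suppose $k\ge C\kappa^3\rho^2\epsilon^{-1}\log^4(\kappa\rho/\epsilon)$. Then $\mathcal A'$ has a fixed head, and $n_2$ is arbitrary.*

The competitor $\mathcal A$ may exploit low rank, sparsity, alignment with $\Sigma_F$, or any other structure. The frozen learner inherits the benefit at the same cost $k$.

**Corollary 1.** *Take $k$ as in Theorem 3.*

1. *For every class $\mathcal S\subseteq\mathcal K$, the minimax risk over $\mathcal S$ of frozen learners with $T+k$ tasks is at most $\epsilon$ above the minimax risk of all meta-learners with $T$ tasks.*
2. *For every prior, and for all but at most $k(1+1/\epsilon)$ values of $T\in\{0,1,2,\dots\}$, the Bayes estimator $\mathbb E[\beta\mid D,X,y]$ is within $2\epsilon$ in mean square of a frozen learner using the same $T$ tasks.*

In the language of [3], the optimal meta-learner performs feature reuse at all but boundedly many values of $T$. The proofs are in Appendix C.

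**The benefit of overparameterization.** The last theorem shows that the costs above are needed, already against competitors that use no earlier tasks. In particular, the width must scale with $n_2/\epsilon$ even when the true rank is small.

**Theorem 4 (Lower bounds).**

1. *Both parts of Theorem 1 fail with two further tasks. There is an example in which no rule linear in $y$ dominates the given learner, even with both task vectors observed exactly.*
2. *Let $n_2\ge C$. There is a class $\mathcal S\subseteq\mathcal K$ on which a learner with no earlier tasks has risk at most $1/8$, while every frozen learner with $k\le c\sigma^4(n_2/n_1)^2$ tasks has worst-case risk at least $1/2$.*
3. *Let $k\ge1$, $\epsilon\le1/16$ and $n_2\ge64k$. There is a class of covariances of rank $\lceil k/\epsilon\rceil$ on which a learner with no earlier tasks has risk at most $1-4\epsilon$, while every frozen learner with $k$ tasks and width $R\le c\sigma^2n_2/\epsilon$ has worst-case risk at least $1-2\epsilon$. This holds for every $n_1$.*

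The proof is in Appendix D.

## 6 Conclusion

For Gaussian regression tasks, freezing the representation costs a number of tasks that depends neither on the dimension nor on the class of covariances. The cost is exactly three when the additional task vectors are observed. At fixed accuracy it is $\tilde\Theta((1+n_2/n_1)^2)$ for ordinary tasks. The representation that achieves this must be overparameterized.

The results have three limits. First, they are statistical, and we do not claim that the representation can be computed efficiently for every class. Second, the exponent of $1/\epsilon$ in Theorem 3(1) is large and has not been optimized. Third, some assumption on the shape of the task distribution is necessary: for a known non-Gaussian distribution, a nonlinear head can win regardless of $T$.

## References

[1] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

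[3] A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. arXiv:1909.09157.

[4] Y. Sun, A. Narang, H. I. Gulluk, S. Oymak, M. Fazel. Towards sample-efficient overparameterized meta-learning. *NeurIPS*, 2021. arXiv:2201.06142.

[5] D. Wu, J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

[6] Y. Li, S. Sen, B. Adlam. Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481.

[7] Y. Jin, K. Balasubramanian, D. Paul. Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.

[8] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.

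[9] M. Konobeev, I. Kuzborskij, C. Szepesvári. A distribution-dependent analysis of meta learning. *ICML*, 2021.

[10] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. arXiv:2002.09434.

[11] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. arXiv:2002.11684.

[12] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[13] J. Hodges, E. Lehmann. Deficiency. *Ann. Math. Statist.*, 1970.

[14] K. Chua, Q. Lei, J. Lee. How fine-tuning allows for effective meta-learning. arXiv:2105.02221.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[17] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

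[18] G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

[19] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

[20] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[21] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[22] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed., §15.3, 1944.

[23] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

## Appendix A. Analysis of linearization

### A.1 Proof of Theorem 1(1)

Let $P=X\Sigma X^\top+\sigma^2I$. The vector $y$ and the columns of $Y$ are independent $\mathcal N(0,P)$ vectors. First take $f\in C_c^\infty$ and write $A=A_f(Y)$.

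Since $Yu\sim\mathcal N(0,P)$ for each unit vector $u$, we have $\mathbb EA=\mathbb E\nabla f(y)$. Gaussian integration by parts and the symmetry $(\beta,y)\mapsto(-\beta,-y)$ give
$$\mathbb E\langle\beta,Ay\rangle=\operatorname{tr}(\mathbb E\nabla f(y)\,X\Sigma)=\mathbb E\langle\beta,f(y)\rangle=\mathbb E\langle\beta,f_{\rm odd}(y)\rangle. \tag{A.1}$$

Let $z,z_t$ be jointly Gaussian, each $\mathcal N(0,P)$, with cross-covariance $tP$. Put $\varphi(t)=\mathbb E\langle f(z),f(z_t)\rangle$. Price's formula (Gaussian interpolation) states that, for $|t|<1$,
$$\varphi'(t)=\mathbb E\operatorname{tr}\big(\nabla f(z)P\nabla f(z_t)^\top\big).$$
The pair $(Yu,Yu')$ has this law with $t=\langle u,u'\rangle$. For independent $u,u'$, this inner product is uniform on $[-1,1]$. Hence
$$\mathbb E\|Ay\|^2=\mathbb E\operatorname{tr}(APA^\top)=\frac12\int_{-1}^1\varphi'(t)\,dt=\frac{\varphi(1)-\varphi(-1)}2=\mathbb E\|f_{\rm odd}(y)\|^2. \tag{A.2}$$
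Together, (A.1) and (A.2) prove the identity. The inequality follows from (A.1) and $\mathbb E\|f_{\rm odd}\|^2\le\mathbb E\|f\|^2$.

For measurable $f$, choose $f_j\in C_c^\infty$ within $1/j$ of $f\,\mathbf 1\{\|y\|\le j,\ \|f\|\le j\}$ in $L^2(dy)$. Then $f_j\to f$ in $L^2(\mathcal N(0,P))$ whenever $f$ has finite risk. By (A.2),
$$\sigma^2\,\mathbb E\|A_{f_j}-A_{f_l}\|_F^2\le\mathbb E\|f_j-f_l\|^2,$$
so $A_{f_j}$ converges in $L^2$ under each such $\Sigma$. All the laws of $Y$ are mutually absolutely continuous, so the limit does not depend on $\Sigma$. Call it $A_f$, and put $A_f=0$ if there is no limit in measure. The identity passes to the limit.

If $f$ depends measurably on other variables, so does $A_f$. Indeed, one can obtain $f_j$ by mollifying with the first adequate bandwidth in a fixed sequence. ∎

### A.2 Proof of Theorem 1(2)

Condition on $D$ and on the matrix $B\in\mathbb R^{d\times3}$ of the three task vectors. Let $f=\mathcal A(D,X,\cdot)$ and $A=A_f(XB+\sigma E)$, where $E$ is a standard Gaussian matrix. The risk of the rule $Ay$ on a task with covariance $\Sigma'$ is
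$$\mathcal L(\Sigma')=\mathbb E_{X,E}\big[\operatorname{tr}\big((I-AX)\Sigma'(I-AX)^\top\big)+\sigma^2\|A\|_F^2\big].$$
The function $\mathcal L$ is determined by $(D,B)$. By part 1, $\mathbb E\mathcal L(\Sigma)\le\mathrm{risk}(\mathcal A,\Sigma)$ for the true $\Sigma$.

Let $\mathcal L_H(\Sigma')$ be the risk of $\hat\beta(H,\sigma^2)$, which is affine in $\Sigma'$. It suffices to find $H$ with $\mathcal L_H\le\mathcal L$ on $\mathcal K$.

If $\mathcal L\equiv\infty$, take $H=0$. Otherwise $\mathcal K'=\{\mathcal L<\infty\}$ consists of the matrices in $\mathcal K$ whose range lies in the subspace $\{b:\mathbb E\|(I-AX)b\|^2<\infty\}$. So $\mathcal K'$ is compact and convex, and $\mathcal L$ is affine on it. The Bayes risk $\mathcal L^*(\Sigma')=\mathcal L_{\Sigma'}(\Sigma')$ is continuous, and $\mathcal L^*\le\mathcal L$. Select $H$ measurably among the maximizers of $\mathcal L^*-\mathcal L$ on $\mathcal K'$.

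Fix $\Sigma'\in\mathcal K'$ and let $H_t=(1-t)H+t\Sigma'$ for $0<t<1$. Then
$$\mathcal L^*(H_t)=(1-t)\mathcal L_{H_t}(H)+t\mathcal L_{H_t}(\Sigma')\ge(1-t)\mathcal L^*(H)+t\mathcal L_{H_t}(\Sigma').$$
Subtract $\mathcal L(H_t)$ and use the maximality of $H$. This gives
$$\mathcal L_{H_t}(\Sigma')-\mathcal L(\Sigma')\le\mathcal L^*(H)-\mathcal L(H)\le0 .$$
Let $t\to0$. Fatou's lemma gives $\mathcal L_H(\Sigma')\le\mathcal L(\Sigma')$. ∎

## Appendix B. Analysis of representation learning

We use the following standard facts here and below.

**(F1)** [17, 21]. Let $\mathbb E\|\beta\|^4<\infty$, and let $g$ be independent of $(\beta,\mathcal G)$. Put $e(s)=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal G,v_s]\|^2$. Then
$$\mathsf I(\beta;v_S\mid\mathcal G)=\tfrac12\int_0^Se(s)\,ds,\qquad e'(s)=-\mathbb E\|\mathrm{Cov}(\beta\mid\mathcal G,v_s)\|_F^2 .$$

**(F2)** The Donsker–Varadhan inequality states that $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi$. In particular, if every unit linear functional of $m$ is subgaussian under $Q$ with variance proxy $\nu$, then $\|\mathbb E_Pm-\mathbb E_Qm\|^2\le2\nu\,\mathrm{KL}(P\|Q)$.

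**(F3)** A uniform unit vector $a\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle w,a\rangle}\le e^{\|w\|^2/(2n)}$.

### B.1 Proof of Lemma 1

In this proof $(X,y)$ denotes the $n=n_1$ samples of the task. Let $(a,w)$ be a uniformly random orthonormal pair in $\mathbb R^n$, and define
$$p_y(a)=\mathbb E\big[e^{\sqrt s\langle y,a+iw\rangle}\mid a\big]=e^{\sqrt s\langle y,a\rangle}\,\mathbb E\big[\cos(\sqrt s\langle y,w\rangle)\mid a\big].$$
The law of $a+iw$ is invariant under multiplication by $e^{i\theta}$. By the mean value property, $\mathbb E_ap_y(a)=1$. So $p_y$ is a signed density on the sphere.

*Positivity.* Let $z$ be the norm of the projection of $\sqrt s\,y$ on $a^\perp$. The cosine average equals $\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$ with $\nu=(n-3)/2$. It is clearly nonnegative for $z\le\pi/2$. It is also nonnegative for $z\le\nu$, because the first positive zero of $J_\nu$ exceeds $\nu$ [22]. Since $\max(\pi/2,\nu)\ge n/4$, we have $p_y\ge0$ whenever $\sqrt s\|y\|\le n/4$.

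Put $b=5\ell$ and $r_0^2=8b(n+\ell)$. The assumption on $s$ gives $\sqrt s\,r_0\le n/4$. If $\|y\|\le r_0$, the map draws $a$ from $p_y$ and returns $v=X^\top a$. Otherwise it returns $0$.

*The signed kernel is exact.* Fix $\beta,a,w$ and let $\tau=\|\beta\|^2+\sigma^2$. The pairs $(X^\top a,\langle y,a\rangle)$ and $(X^\top w,\langle y,w\rangle)$ are independent, and each is distributed as one sample of the task. For bounded $\psi$, Gaussian tilting gives
$$\mathbb E\big[\psi(X^\top a)e^{\sqrt s\langle y,a\rangle}\big]=e^{s\tau/2}\,\mathbb E\psi(\sqrt s\beta+g),\qquad\mathbb Ee^{i\sqrt s\langle y,w\rangle}=e^{-s\tau/2}.$$
The unknown $\tau$ cancels in the product. Averaging over $(a,w)$ gives $\mathbb E[\psi(X^\top a)p_y(a)]=\mathbb E\psi(\sqrt s\beta+g)$.

*The truncation error.* By (F3), $\mathbb E_a|p_y(a)|\le e^{s\|y\|^2/(2n)}\le e^{\|y\|^2/(8b)}$. So for fixed $\beta$ with $\tau\le b$, and $0\le\psi\le1$,
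$$|\mathbb E\psi(v)-\mathbb E\psi(\sqrt s\beta+g)|\le2\,\mathbb E\big[e^{\|y\|^2/(8b)}\mathbf 1\{\|y\|>r_0\}\big]\le2e^{-n-\ell}\,\mathbb Ee^{\|y\|^2/(4b)}\le2e^{-\ell}.$$
The last step uses $\mathbb Ee^{\|y\|^2/(4b)}\le2^{n/2}$. Finally, $\operatorname{tr}\Sigma\le1$ implies $\mathbb Ee^{\|\beta\|^2/4}\le\sqrt2$, so $\mathbb P(\tau>b)\le\sqrt2e^{-\ell}$. ∎

### B.2 Proof of Theorem 2

**Step 1: an entropic form of Theorem 1.** Let $W_s$ consist of the copies $\sqrt s\beta'+g'$ of three fresh tasks. We claim that
$$G_s(\mathcal F,W_s)\le\mathsf I_s(\mathcal F). \tag{B.1}$$
For $u\le s$, rescaling and adding noise turns $W_s$ into $W_u$. Condition on $\Sigma$ and $\mathcal F$. Apply Theorem 1(1) with design $\sqrt u\,I$, unit noise, and $f=\mathbb E[\beta\mid\mathcal F,v_u=\cdot\,]$. We obtain a linear rule $Av_u$, with $A$ a randomized function of $(\mathcal F,W_s)$, whose error is at most $\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal F,v_u]\|^2$.

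Given $(\mathcal F,W_s)$, the second moment of $\beta$ is $\bar\Sigma=\bar\Sigma_{\mathcal F,W_s}$. So every such linear rule has error at least $\mathbb E\operatorname{tr}\bar\Sigma(I+u\bar\Sigma)^{-1}$. Integrating over $u\in(0,s]$ and using (F1) proves (B.1).

**Step 2: telescoping at the weak signal strength.** Let $W=W_S$, and let $V_{t+1}$ be the observation added to $\mathcal F_t$ to form $\mathcal F_{t+1}$. By (B.1) and $\mathsf I_{s_1}\le G_{s_1}$,
$$\mathsf I(W;V_{t+1}\mid\mathcal F_t)=\mathsf I_{s_1}(\mathcal F_t)-\mathsf I_{s_1}(\mathcal F_t,W)\ge G_{s_1}(\mathcal F_{t+3})-G_{s_1}(\mathcal F_t,W).$$
By the chain rule and data processing, the left sides sum to at most the information that $W$ has about its own three task vectors, given $\mathcal F_0$. This is at most $3S/2$. Also, the partial sums of $G_{s_1}(\mathcal F_t)-G_{s_1}(\mathcal F_{t+3})$ are at most $3s_1/2$. Therefore
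$$\sum_t\big[G_{s_1}(\mathcal F_t)-G_{s_1}(\mathcal F_t,W)\big]\le3S. \tag{B.2}$$

**Step 3: passing to the strong signal strength.** The function
$$M\mapsto(S/s_1)^2\log\det(I+s_1M)-\log\det(I+SM)$$
is concave on positive semidefinite matrices. Indeed, in an eigenbasis of $M$ with eigenvalues $c_i$, its second derivative in a symmetric direction $E$ is
$$-S^2\sum_{i,j}E_{ij}^2\Big[\frac1{(1+s_1c_i)(1+s_1c_j)}-\frac1{(1+Sc_i)(1+Sc_j)}\Big]\le0 .$$
Since $\bar\Sigma_{\mathcal F_t}=\mathbb E[\bar\Sigma_{\mathcal F_t,W}\mid\mathcal F_t]$, inequality (B.1) and Jensen's inequality give
$$N_S(\mathcal F_t)\le G_S(\mathcal F_t)-G_S(\mathcal F_t,W)\le(S/s_1)^2\big[G_{s_1}(\mathcal F_t)-G_{s_1}(\mathcal F_t,W)\big].$$
Sum over $t$ and apply (B.2). ∎

## Appendix C. Proof of robustness and the overall bound

From here on $n=n_2$.

### C.1 Two lemmas

For $H\in\mathcal K$, let $A_\lambda=HX^\top(K+\lambda I)^{-1}$ and $\Gamma_\lambda=H-A_\lambda XH$. Thus $\Gamma_\lambda$ is the posterior covariance under the prior $\mathcal N(0,H)$ and noise variance $\lambda$.

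**Lemma 2.** *There is $\zeta=\zeta(H,X)$ with $\mathbb E_X\zeta^4\le C$ such that, for all $\lambda>0$,*
$$\|\Gamma_\lambda\|\le\zeta(1+\lambda)/n .$$
*Moreover, $U=\sup_{\lambda\ge\sigma^2}\|A_\lambda\|\,\|y\|$ satisfies $\mathbb EU^4\lesssim\sigma^{-4}$ for every $\Sigma\in\mathcal K$. For $\lambda,\lambda'\ge\sigma^2$,*
$$\|\hat\beta(H,\lambda)-\hat\beta(H,\lambda')\|\le2U\big(|\lambda-\lambda'|/\sigma^2\big)^{1/4}. \tag{C.1}$$

*Proof.* For bounded $n$, the first claim follows from $\|\Gamma_\lambda\|\le1$. Otherwise, split $\mathbb R^d$ into the top $p=\min(d,\lfloor n/2\rfloor)$ eigen-directions of $H$ and the rest. Write $X=(X_1,X_2)$ accordingly, and let $H_2$ be the lower block of $H$. Then $\|H_2\|\le2/n$.

In the Loewner order, $\Gamma_\lambda$ is at most the error covariance of any linear rule. Use the rule $(X_1^\dagger y,0)$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so
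$$\|\Gamma_\lambda\|\le\|X_1^\dagger\|^2\big(\|X_2H_2^{1/2}\|^2+\lambda\big)+2/n .$$
We use two standard bounds [23, §10]:
$$\mathbb E\|X_2H_2^{1/2}\|\le\sqrt{n\|H_2\|}+\sqrt{\operatorname{tr}H_2}\le3,\qquad\mathbb P\Big(\|X_1^\dagger\|\ge\frac{e\sqrt n\,t}{n-p+1}\Big)\le t^{-(n-p+1)}\quad(t\ge1).$$
With Gaussian concentration, they bound the eighth moments of $\|X_2H_2^{1/2}\|^2$ and $n\|X_1^\dagger\|^2$ for large $n$. This proves the first claim.

Next, $\Gamma_\lambda=(I-A_\lambda X)H(I-A_\lambda X)^\top+\lambda A_\lambda A_\lambda^\top$, so $\|A_\lambda\|^2\le\|\Gamma_\lambda\|/\lambda$. Hence $U^2\le2\zeta\|y\|^2/(n\sigma^2)$, and the moment bound follows from $\mathbb E\|y\|^8\lesssim n^4$.

Finally, $A_\lambda-A_{\lambda'}=(\lambda'-\lambda)A_\lambda(K+\lambda'I)^{-1}$. So the left side of (C.1) is at most $U\min(2,|\lambda-\lambda'|/\sigma^2)$. ∎

**Lemma 3.** *Let $r$ be a random vector with $\tau-h\le\sigma^2+\|r\|^2\le\tau$, where $0\le h\le\sigma^2/2$. Let $x\sim\mathcal N(0,I)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of each other and of $r$. Let $p_x$ be the density of $x^\top r+\varepsilon$ given $x$. Then*
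$$\mathbb E_x\mathrm{KL}\big(p_x\,\|\,\mathcal N(0,\tau)\big)\le2\big(\|\mathbb Err^\top\|_F+h\big)/\sigma^2 .$$

*Proof.* Let $\phi_\tau$ be the density of $\mathcal N(0,\tau)$. The divergence is at most $\int p_x^2/\phi_\tau-1$. Take an independent copy $r'$, and put $a=\sigma^2+\|r\|^2$, $b=\sigma^2+\|r'\|^2$ and $\omega=\langle r,r'\rangle$. Then $\mathbb E_xp_x(t)^2$ is the average over $(r,r')$ of the bivariate normal density at $(t,t)$, with variances $a,b$ and covariance $\omega$. A Gaussian integral gives
$$\mathbb E_x\int\frac{p_x^2}{\phi_\tau}=\mathbb E\frac{\tau}{\sqrt{(\tau-\omega)^2-(\tau-a)(\tau-b)}}\le\mathbb E\frac\tau{\tau-\omega-h}\le1+\frac{2(\mathbb E|\omega|+h)}{\sigma^2},$$
where we used $\tau-\omega\ge\sigma^2$. Finally, $\mathbb E\omega^2=\|\mathbb Err^\top\|_F^2$. ∎

### C.2 Proof of Proposition 1(1)

The plan is to split $\beta=m+r$, where $m$ is nearly Gaussian and $Xr$ behaves like independent label noise. Write $\bar\Sigma=\bar\Sigma_{\mathcal F}$. Let $Z_j$ be the first $j$ samples of the new task, and let $Z=Z_n$.

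**Step 1: choice of $s$.** Define
$$e_j(s)=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal F,v_s,Z_j]\|^2,\qquad e_{\rm lin}(s)=\mathbb E\operatorname{tr}\bar\Sigma(I+s\bar\Sigma)^{-1}.$$
Here $e_{\rm lin}(s)$ is the error of the linear estimator $m_0=\sqrt s\,\bar\Sigma(I+s\bar\Sigma)^{-1}v_s$, so $e_{\rm lin}\ge e_j$. We have
$$\mathsf I(v_S;Z\mid\mathcal F)\le\mathsf I(\beta;Z\mid\mathcal F)\le\frac n{2\sigma^2}=\frac{\eta S}2 .$$
By (F1),
$$\int_0^S(e_{\rm lin}-e_n)\,ds=2N_S(\mathcal F)+2\,\mathsf I(v_S;Z\mid\mathcal F)\le2\eta S .$$
Also by (F1), $\int_0^S\mathbb E\|\mathrm{Cov}(\beta\mid\mathcal F,v_s,Z_j)\|_F^2\,ds\le1\le\eta S$ for each $j$. So some $s\in(0,S]$ satisfies
$$e_{\rm lin}(s)-e_n(s)+\frac1n\sum_{j<n}\mathbb E\|\mathrm{Cov}(\beta\mid\mathcal F,v_s,Z_j)\|_F^2\le3\eta. \tag{C.2}$$
Fix this $s$, write $v=v_s$, and define $H$ by (5.1). Then $H\preceq\bar\Sigma$ and $\operatorname{rank}H\le s/\eta$.

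**Step 2: the decomposition.** Let $m$ be the projection of $m_0$ on the range of $H$, and let $r=\beta-m$. Given $\mathcal F$, the vector $m$ is a contraction of $\beta$ plus a Gaussian vector of total variance at most $1$. So $m$ and $r$ have bounded fourth moments. Also,
$$\mathbb E\|m-m_0\|^2=\mathbb E\sum_{c_i<\eta/s}\frac{sc_i^2}{1+sc_i}\le\eta .$$
By Pythagoras, $\mathbb E\|\mathbb E[\beta\mid\mathcal F,v,Z]-m_0\|^2=e_{\rm lin}(s)-e_n(s)\le3\eta$. Hence
$$\mathbb E\|\mathbb E[r\mid\mathcal F,v,Z]\|^2\le8\eta. \tag{C.3}$$
Let $M_j=\mathbb E[rr^\top\mid\mathcal F,v,Z_j]$. Split $M_j$ into a covariance and the outer product of a mean, and apply (C.2) and (C.3). This gives
$$\frac1n\sum_{j<n}\mathbb E\|M_j\|_F\le\sqrt{3\eta}+8\eta\lesssim\sqrt\eta. \tag{C.4}$$

**Step 3: revealing the size of $r$.** Put
$$h=\eta^{1/4},\qquad\gamma=h/\sigma^2\le1/16,\qquad J=1+\lfloor\|r\|^2/h\rfloor,\qquad\tau=\sigma^2+hJ .$$
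Then $\mathbb E\tau^2\lesssim1$. The entropy of $J$ is at most $\log(e\,\mathbb EJ)\le\log(C/h)$.

Condition on $(\mathcal F,v,Z_j)$. Write $M_j=\sum_ip_iM_{j,i}$, where $p_i$ is the probability that $J=i$ and $M_{j,i}$ is the second moment of $r$ given also $J=i$. These matrices are positive semidefinite, so $\sum_ip_i^2\|M_{j,i}\|_F^2\le\|M_j\|_F^2$. With $i_0=\lceil h^{-2}\rceil$, Cauchy–Schwarz gives
$$\mathbb E\|M_{j,J}\|_F\le\sqrt{i_0}\,\mathbb E\|M_j\|_F+\mathbb E\big[\|r\|^2\mathbf 1\{J>i_0\}\big].$$
The last term is at most $\mathbb E\|r\|^4/(i_0h)\lesssim h$. By (C.4),
$$\frac1n\sum_{j<n}\mathbb E\|M_{j,J}\|_F\lesssim h. \tag{C.5}$$

**Step 4: comparison with a Gaussian model.** Let $P$ be the true law of $(\mathcal F,J,v,X,y)$. Define $Q$ by keeping the law of $(\mathcal F,J,X)$, then drawing $v\sim\mathcal N(0,I+s\bar\Sigma)$, and then drawing $y\sim\mathcal N(Xm,\tau I)$. Here $m$ is the same linear function of $v$ as before, so $m\sim\mathcal N(0,H)$ under $Q$. Under both laws, $X$ is independent of $(\mathcal F,J,v)$.

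Apply the chain rule, revealing $v$ first and then the samples one at a time. The contribution of $v$ is
$$N_s(\mathcal F)+\mathsf I(v;J\mid\mathcal F)\le\eta n+\log(C/h).$$
Here we used that $N_s$ increases with $s$, since its derivative is $(e_{\rm lin}-e_0)/2$. By Lemma 3, sample $j+1$ contributes at most $2(\mathbb E\|M_{j,J}\|_F+h)/\sigma^2$. Using (C.5) and $n\ge h^{-4}$, we get
$$\mathrm{KL}(P\|Q)\lesssim\gamma n. \tag{C.6}$$
Unmarked expectations below are under $P$.

**Step 5: ridge regression with penalty $\tau$.** Under $Q$, given $(\mathcal F,J,Z)$, the vector $m$ is Gaussian with mean $\hat\beta(H,\tau)$ and covariance $\Gamma_\tau$. Lemma 2 gives $\mathbb E\|\Gamma_\tau\|\lesssim1/n$. Apply (F2) conditionally, and then Cauchy–Schwarz:
$$\mathbb E\big\|\mathbb E[m\mid\mathcal F,J,Z]-\hat\beta(H,\tau)\big\|\le\sqrt{2\,\mathbb E\|\Gamma_\tau\|\;\mathrm{KL}(P\|Q)}\lesssim\sqrt\gamma. \tag{C.7}$$

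**Step 6: the tuned penalty estimates $\tau$.** Let
$$q=\frac{y^\top\Omega y-\operatorname{tr}\big(\Omega(K+\tau I)\big)}{1+\tau}.$$
Under $Q$, given $(\mathcal F,J,X)$, we have $y\sim\mathcal N(0,K+\tau I)$. So $q=\sum_{i\le n}w_i(\xi_i^2-1)$, with independent standard normals $\xi_i$ and weights $w_i\in[0,1]$. Thus $\log\mathbb E_Qe^{\theta|q|}\le\log2+2n\theta^2$ for $0<\theta\le1/4$. Take $\theta=\sqrt\gamma$. Then (F2) and (C.6) give $\mathbb E|q|\lesssim n\sqrt\gamma$.

Since $\tau\ge\sigma^2$ and $\operatorname{tr}\Omega\ge n/(1+\operatorname{tr}K/n)$,
$$|\hat\lambda-\tau|\le\frac{|q|}n\,(1+\tau)\Big(1+\frac{\operatorname{tr}K}n\Big).$$
The last two factors have bounded second moments. By Cauchy–Schwarz, $\mathbb E|\hat\lambda-\tau|^{1/2}\lesssim\gamma^{1/4}$. Then (C.1) and Cauchy–Schwarz give
$$\mathbb E\|\hat\beta(H,\hat\lambda)-\hat\beta(H,\tau)\|\lesssim\sigma^{-3/2}\gamma^{1/8}. \tag{C.8}$$

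**Step 7: conclusion.** Let $\Delta=\mathbb E[m\mid\mathcal F,J,Z]-\hat\beta(H,\hat\lambda)$. By (C.7) and (C.8), $\mathbb E\|\Delta\|\lesssim\sigma^{-3/2}\gamma^{1/8}$. By Lemma 2, $\mathbb E\|\Delta\|^4\lesssim\sigma^{-4}$. Hölder's inequality gives
$$\mathbb E\|\Delta\|^2\le(\mathbb E\|\Delta\|)^{2/3}(\mathbb E\|\Delta\|^4)^{1/3}\lesssim\sigma^{-5/2}\eta^{1/48}.$$
The estimator $\hat\beta(H,\hat\lambda)$ is a function of $(\mathcal F,Z)$. Its risk therefore exceeds $\mathrm{mmse}(\mathcal F)$ by
$$\mathbb E\big\|\mathbb E[\beta\mid\mathcal F,Z]-\hat\beta(H,\hat\lambda)\big\|^2=\mathbb E\big\|\mathbb E[r+\Delta\mid\mathcal F,Z]\big\|^2\le16\eta+2\,\mathbb E\|\Delta\|^2,$$
where the last step uses (C.3). ∎

### C.3 Proof of Proposition 1(2)

Since $\int_0^S(e_{\rm lin}-e_0)\,ds=2N_S(\mathcal F)$, some $s\in[S/2,S]$ satisfies
$$\mathbb E\|\mathbb E[\beta\mid\mathcal F,v_s]-m_0\|^2=e_{\rm lin}(s)-e_0(s)\le4N_S(\mathcal F)/n .$$
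The event $\|X\|^2>s\sigma^2$ has probability at most $e^{-z^2/2}$. For every $X$, the ridge estimator has risk at most $1$. So this event contributes at most $e^{-z^2/2}$.

Fix any other $X$. We can realize $y=Xv_s/\sqrt s+\xi$ with an independent $\xi\sim\mathcal N(0,\sigma^2I-XX^\top/s)$. Then $\mathbb E[\beta\mid\mathcal F,y]$ is within $4N_S(\mathcal F)/n$ in mean square of $\mathbb E[m_0\mid\mathcal F,y]$.

Let $Q$ be the law with $\beta\mid\mathcal F\sim\mathcal N(0,\bar\Sigma)$ and the same channels. Under $Q$, given $(\mathcal F,y)$, the vector $m_0$ is Gaussian with mean $\hat\beta(\bar\Sigma,\sigma^2)$ and covariance at most $\Gamma_{\sigma^2}$. The channel from $v_s$ to $y$ is the same under both laws. So (F2) and the chain rule give
$$\mathbb E\Big[\big\|\mathbb E[m_0\mid\mathcal F,y]-\hat\beta(\bar\Sigma,\sigma^2)\big\|^2\ \Big|\ \mathcal F\Big]\le2\|\Gamma_{\sigma^2}\|\ \mathrm{KL}\big(\mathrm{law}(v_s\mid\mathcal F)\,\|\,\mathcal N(0,I+s\bar\Sigma)\big).$$
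The divergence does not depend on $X$. Average over $X$ using Lemma 2, and then over $\mathcal F$. The result is at most $CN_s(\mathcal F)/n\le CN_S(\mathcal F)/n$. Pythagoras finishes the proof. ∎

### C.4 Proof of Theorem 3

**Step 1: a fixed prior.** Let $\pi$ be a prior on $\mathcal K$. We construct a frozen learner whose average risk exceeds that of $\mathcal A$ by at most $\epsilon/3$. Choose parameters as follows, with $c$ small.

- In case 1, let $\eta=\delta=(c\epsilon\sigma^{5/2})^{48}$ and $S=n/(\sigma^2\eta)$.
- In case 2, let $\delta=c\epsilon$ and $z^2=2\log(12/\epsilon)$. Take $S$ from Proposition 1(2), so that $S\lesssim\kappa n$.

In both cases, Proposition 1 shows that $N_S(\mathcal F)\le\delta n$ implies excess risk at most $\epsilon/6$.

Let $s_1=\min(S,\,n_1/(1280\ell^2))$ and $\mathcal F_0=D$. Put
$$k_0=\Big\lceil\frac{3S^3}{s_1^2\,\delta n}\Big\rceil\lesssim\frac{(S/n)^3\rho^2\ell^4}{\delta}.$$
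By Theorem 2, some deterministic $t<k_0$ has $N_S(\mathcal F_t)\le\delta n$. Proposition 1 then gives a representation, computed from $\mathcal F_t$, whose risk is at most
$$\mathrm{mmse}(\mathcal F_t)+\epsilon/6\le\mathrm{mmse}(\mathcal F_0)+\epsilon/6\le\int\mathrm{risk}(\mathcal A,\Sigma)\,d\pi+\epsilon/6 .$$

Replace the $t$ Gaussian copies in $\mathcal F_t$ by the outputs of Lemma 1 on $t$ additional tasks. For every $\Sigma$ and $H$, the risk of either head is $O(\sigma^{-2})$, by Lemma 2. So the replacement costs $O(k_0e^{-\ell}\sigma^{-2})$. This is at most $\epsilon/6$ if $\ell=C\log(2\rho/(\epsilon\sigma))$ in case 1, or $\ell=C\log(\kappa\rho/\epsilon)$ in case 2. With these choices $k_0\le k$. In case 1 we also have $n\ge1/\eta$, and the width is at most $S/\eta\le Ln$.

**Step 2: removing the prior.** Every frozen learner satisfies $\|\hat\beta\|\le\|y\|/(2\sigma)$. Its risk equals
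$$\operatorname{tr}\Sigma+\mathbb E\big[\|\hat\beta\|^2-2\langle\hat\beta,\hat\beta(\Sigma,\sigma^2)\rangle\big].$$
The density of the data and $\mathbb E\|y\|^2$ are continuous in $\Sigma$. By Scheffé's lemma and dominated convergence, the risk functions of all frozen learners are equicontinuous on the compact set $\mathcal K$.

Partition $\mathcal K$ into finitely many cells on which each of these functions varies by at most $\epsilon/4$. In each cell where $\mathrm{risk}(\mathcal A,\cdot)$ is not identically infinite, choose $\Sigma_i$ within $\epsilon/4$ of its infimum. Consider the vectors
$$\big(\mathrm{risk}(\mathcal A',\Sigma_i)-\mathrm{risk}(\mathcal A,\Sigma_i)\big)_i$$
as $\mathcal A'$ ranges over frozen learners with the stated head and width. They form a convex set, because learners may randomize.

Suppose that this set missed the open orthant where all coordinates are below $\epsilon/2$. A separating hyperplane would give a prior on the $\Sigma_i$ under which every frozen learner loses at least $\epsilon/2$. This contradicts Step 1. So some $\mathcal A'$ loses less than $\epsilon/2$ at every $\Sigma_i$, and hence at most $\epsilon$ on all of $\mathcal K$. ∎

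### C.5 Proof of Corollary 1

Part 1 is immediate. For part 2, let $b_T\in[0,1]$ be the Bayes risk with $T$ tasks, which is nonincreasing in $T$. For $T\ge k$, Theorem 3 gives a frozen learner with $T$ tasks and average risk at most $b_{T-k}+\epsilon$. By Pythagoras, its mean-square distance from the Bayes estimator is at most $b_{T-k}-b_T+\epsilon$. Since $\sum_{T\ge k}(b_{T-k}-b_T)\le k$, at most $k/\epsilon$ of these differences exceed $\epsilon$. ∎

## Appendix D. Proof of the lower bounds

### D.1 Two tasks do not suffice

Let $d=n=1$, $x\equiv1$ and $T=0$. Let $\Sigma=\theta$ be uniform on $\{1/2,1\}$. By Brown's identity, the Bayes rule based on $y$ has risk $\sigma^2-\sigma^4\mathcal J_\sigma$, where $\mathcal J_\sigma$ is the Fisher information of the density of $y$. By dominated convergence, $\mathcal J_\sigma\to\mathcal J_0$ as $\sigma\to0$.

Let $\theta_j=\mathbb E[\theta\mid\beta_1,\dots,\beta_j]$. Any rule that uses $\beta_1,\beta_2$ and is linear in $y$ has average risk at least
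$$\mathbb E\frac{\sigma^2\theta_2}{\theta_2+\sigma^2}\ge\sigma^2-\sigma^4\,\mathbb E[1/\theta_2].$$
So it suffices to show that $\mathcal J_0>\mathbb E[1/\theta_2]$, and then to take $\sigma$ small.

Put $q_j(t)=\mathbb E[\theta^{-j/2}e^{-t^2/(2\theta)}]$. Then $\theta_3=q_1/q_3$, evaluated at $t=\|(\beta_1,\beta_2,\beta_3)\|$, and
$$\mathcal J_0=\frac2{\sqrt{2\pi}}\int_0^\infty t^2\,\frac{q_3^2}{q_1}\,dt=\int_0^\infty\frac{q_3}{q_1}\cdot\frac{4\pi t^2q_3}{(2\pi)^{3/2}}\,dt=\mathbb E[1/\theta_3].$$
We have $\theta_2=\mathbb E[\theta_3\mid\beta_1,\beta_2]$, and $\theta_3$ is strictly increasing in $|\beta_3|$. Jensen's inequality is therefore strict: $\mathbb E[1/\theta_3]>\mathbb E[1/\theta_2]$. ∎

### D.2 The number of tasks

Let $b$ be a large constant integer, $n\ge b$, $m=\lceil4n/b\rceil$ and $d=mb$. Split the coordinates into $m$ blocks of size $b$. Let $\mathcal S$ consist of the diagonal matrices that have one entry $1/m$ in each block and zeros elsewhere.

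*A nonlinear learner.* In each block, keep the entry of $X^\top y/n$ of largest magnitude and set the others to zero. Let $w=X^\top y/n-\beta$. The squared error in a block is at most $5\max w_i^2$, with the maximum taken over that block. Given $(\beta,y)$,
$$w=(\chi-1)\beta+\frac{\|y\|}ng',\qquad\chi=\frac{\|y\|^2}{n(\|\beta\|^2+\sigma^2)},$$
where $g'$ is a centered Gaussian vector with covariance at most $I$. Since $n\chi$ is chi-squared with $n$ degrees of freedom, the risk is $O(1/n+m\log b/n)=O(\log b/b)$. Fix $b$ so that this is at most $1/8$.

*Frozen learners.* Take $\Sigma$ uniform on $\mathcal S$, and put $\Delta=\Sigma-I/d$. Then $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F^2\le1/m$. For $P_1,P_2\succeq\sigma^2I$, Taylor expansion of $\log\det$ gives
$$\mathrm{KL}\big(\mathcal N(0,P_1)\,\|\,\mathcal N(0,P_2)\big)\le\|P_1-P_2\|_F^2/(4\sigma^4).$$
A Phase 1 design $X_1$ satisfies $\mathbb E\|X_1\Delta X_1^\top\|_F^2=n_1(n_1+1)\|\Delta\|_F^2$. Hence $\mathsf I(\Sigma;D)\le kn_1^2/(2m\sigma^4)$.

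The blocks are independent under the prior, so their mutual informations with $D$ sum to at most $\mathsf I(\Sigma;D)$. Pinsker's inequality in each block gives
$$\mathbb E\|\bar\Sigma_D-I/d\|_F^2\le2\,\mathsf I(\Sigma;D)/m^2\le kn_1^2/(m^3\sigma^4).$$
Whatever the penalty, the output lies in the column space of $HX^\top$. This space is determined by $(D,X)$ and has dimension at most $n$. If $\Pi$ is its projector, the average risk is at least
$$1-\mathbb E\operatorname{tr}(\Pi\bar\Sigma_D)\ge1-\frac nd-\Big(\frac{nkn_1^2}{m^3\sigma^4}\Big)^{1/2}.$$
This is at least $1/2$ when $k\le4\sigma^4n^2/(b^3n_1^2)$. ∎

### D.3 The width

Let $d=\lfloor n/(16\epsilon)\rfloor$ and $r=\lceil k/\epsilon\rceil$. Then $d\ge n$ and $d\ge n/(32\epsilon)\ge2k/\epsilon\ge r$. The class consists of all $\Sigma=\Pi/r$, where $\Pi$ is a projector of rank $r$.

On this class, $\mathbb E\langle\beta,X^\top y\rangle=n$ and $\mathbb E\|X^\top y\|^2=n(n+1+d(1+\sigma^2))\le4nd$. So the estimator $X^\top y/(4d)$ has risk at most $1-n/(4d)\le1-4\epsilon$.

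Now draw $\Pi$ uniformly, and reveal the $k$ earlier task vectors. Let $V_0$ be their span. Choose a subspace $V_1\perp V_0$ of dimension $R$ such that $V=V_0\oplus V_1$ contains the range of $\Lambda$. Decompose $\beta=a+b+b'$ along $V_0$, $V_1$ and $V^\perp$. The frozen estimator lies in $V$ and depends on $X$ only through its restriction to $V$. Its risk is therefore at least
$$1-\mathbb E\|a\|^2-\mathbb E\|\mathbb E[b\mid\mathcal G]\|^2,$$
where $\mathcal G$ contains all of Phase 1, $a$, $\|b\|$, $\|b'\|$, the restriction of $X$ to $V$, and $y$. Since $V_0$ lies in the range of $\Pi$, we have $\mathbb E\|a\|^2=k/r\le\epsilon$.

Given Phase 1, the law of $\beta$ is invariant under rotations of $V_0^\perp$. So given also $a$ and the two norms, $b$ is uniform on a sphere in $V_1$. Moreover, $y-Xa$ equals $Xb$ plus independent Gaussian noise of variance at least $\sigma^2$. The new samples thus carry at most $n\|b\|^2/(2\sigma^2)$ nats about $b$. By (F2) and (F3),
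$$\mathbb E\|\mathbb E[b\mid\mathcal G]\|^2\le\frac{n\,\mathbb E\|b\|^4}{R\sigma^2}.$$
By the same invariance,
$$\mathbb E\|b\|^4\le\mathbb E\|\beta\|^4\,\frac{R(R+2)}{(d-k)(d-k+2)}\le\frac{36R^2}{d^2}.$$
The average risk is at least $1-\epsilon-36nR/(\sigma^2d^2)$. This is at least $1-2\epsilon$ when $R\le c\sigma^2n/\epsilon$. ∎
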